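# A Noise-Free Barrier to Parallel Speedup in Nonsmooth Min-Max Optimization

Claude

*Autonomous unpublished manuscript*

Randomized smoothing lets several computing nodes minimize a Lipschitz convex function faster than one node can. Let $M$ be the Lipschitz constant, $R$ the radius of the domain, $\varepsilon$ the accuracy and $\kappa=M^2R^2/\varepsilon^2$. In dimension $d$, a network of $m$ nodes needs $O(\kappa/m+d^{1/4}\sqrt\kappa)$ rounds of oracle calls, whereas the subgradient method needs $O(\kappa)$. For saddle point problems (SPPs), the known guarantees of the same technique do not go below $\kappa$ rounds.

We prove that the obstacle lies in the problem class. Starting from dimensions of order $\kappa\ln^2d$, a randomized method that solves convex-concave SPPs in $o(\kappa)$ rounds must make $\Omega(\sqrt{\kappa d}/\ln^2d)$ oracle calls. Thus up to $\sqrt{d/\kappa}/\ln^2d$ nodes save at most a constant factor in time, even with free communication. The bound covers the dimensions in which smoothing accelerates minimization, and it holds for every exact local oracle. It separates min-max from minimization under identical assumptions.

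Keywords: saddle point problems, distributed optimization, randomized smoothing, lower bounds

## Introduction

We study the problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal X} f(x,y):=\frac1m\sum_{i=1}^m f_i(x,y),\tag{1}$$

where node $i$ has oracle access to a Lipschitz convex-concave function $f_i$. Subgradient descent-ascent solves (1) in $O(\kappa)$ successive rounds of oracle calls. We ask whether the nodes can finish sooner by working in parallel.

### Related work

For minimization they can. Smoothing and acceleration give $O(\kappa/m+d^{1/4}\sqrt\kappa)$ rounds [Duchi, Bartlett, Wainwright, 2012]. This idea was transferred to networks in [Scaman et al., 2018] and to zero-order oracles in [Gasnikov et al., 2022]. The number of rounds was reduced to $\widetilde O((d\kappa)^{1/3})$ in [Bubeck et al., 2019], and this is possible with nearly optimal total work [Carmon et al., 2023]. These bounds improve on $\kappa$ when $d\ll\kappa^2$.

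For SPPs, smoothing followed by the extragradient method takes $O(\sqrt d\,\kappa)$ rounds [Gasnikov et al., 2022]. Centralized and decentralized versions appear in [Chen, Lobanov, Rogozin, 2023], which is our starting point. Sliding reduces the number of communications but keeps order $\kappa$ successive oracle calls per node [Kuruzov et al., 2022].

Parallel lower bounds for minimization begin with [Nemirovski, 1994]; see also [Diakonikolas, Guzmán, 2019]. For randomized methods with polynomially many calls, the best Euclidean bound is $\widetilde\Omega(\min\{\kappa,\sqrt d\})$ rounds [Bubeck et al., 2019]. Lower bounds for smooth SPPs and variational inequalities are given in [Beznosikov, Samokhin, Gasnikov, 2020; Novoselov et al., 2026]. The latter allow randomized parallel methods, in dimensions at least quadratic in the number of rounds. None of these results excludes a speedup for (1) when $\kappa\ll d\ll\kappa^2$.

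### Our contribution

We show that the optimal number of rounds for (1) remains $\Theta(\kappa)$ with as many as $\sqrt{d/\kappa}/\ln^2d$ nodes (Theorems 1 and 2). To our knowledge, this is the first separation between the parallel complexities of Lipschitz minimization and Lipschitz min-max optimization with an exact oracle.

For example, let $M=R=1$ and $\varepsilon=d^{-1/3}$. Then $d^{1/12}$ nodes minimize in $O(d^{7/12})$ rounds. Problem (1) needs $\Theta(d^{2/3})$ rounds even with $d^{1/6}/\ln^2d$ nodes. For this many nodes, earlier lower bounds were of order $\sqrt d$ up to logarithms.

The smallest dimension we allow is optimal up to logarithms, because cutting-plane methods need only $\widetilde O(d)$ calls [Jiang et al., 2020]. We also treat the strongly convex-strongly concave case and the zero-order smoothing scheme (Theorem 3).

A chain of hidden directions is the classical device of [Nemirovski, 1994], and counting the information in oracle answers is in the spirit of [Braun, Guzmán, Pokutta, 2017]. We also use the folklore game of naming the larger number; see, e.g., [Hanneke, Livni, Moran, 2021]. The new ingredient is a convex-concave version of this game in which an exact answer depends on very little of the unexplored chain.

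### Paper organization

The section "Definitions and conditions" fixes the model, and "Smoothing technique" records the approximation used for minimization. The section "A family of hard problems" contains the construction. The theorems are proved in "Bounds for centralized and decentralized methods", and their limits are described in "Discussion and future work".

## Definitions and conditions

### Notation

We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for coordinate vectors, $\mathbf 1$ for the vector of ones, and $[N]=\{1,\dots,N\}$. The operations $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$ act on vectors coordinatewise. Throughout, $d\geqslant3$, $z=(x,y)$, and

$$\mathcal X=\{x\in\mathbb R^d:\ x\geqslant0,\ \|x\|\leqslant R\},\qquad \mathcal X_\gamma=\mathcal X+[-\gamma,\gamma]^d,\qquad \gamma=\frac{\varepsilon}{M\sqrt d}.$$

The margin $\gamma$ leaves room for smoothing.

**Definition 1.** The duality gap of $(\widehat x,\widehat y)\in\mathcal X^2$ is

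$$\operatorname{gap}(\widehat x,\widehat y)=\max_{y\in\mathcal X}f(\widehat x,y)-\min_{x\in\mathcal X}f(x,\widehat y).$$

**Definition 2.** An oracle is *local* if it gives the same answer at $z$ for any two functions that coincide near $z$. In each *round*, a method chooses a batch of points of $\mathbb R^{2d}$, using its random seed and earlier answers, and receives the answers at these points. It finally outputs a point of $\mathcal X^2$, and it *succeeds* if the gap there is at most $\varepsilon$.

Function values, arbitrary subgradients and derivatives of every order are local information. Computation is unrestricted, and query points need not be feasible.

**Condition 1.** *Each $f_i:\mathbb R^d\times\mathbb R^d\to\mathbb R$ is convex-concave.*

**Condition 2.** *Each $f_i(x,y)-\frac\mu2\|x\|^2+\frac\mu2\|y\|^2$ is convex-concave.*

**Condition 3.** *On $\mathcal X_\gamma^2$, each $f_i$ is $M$-Lipschitz in $x$ and in $y$ with respect to $\|\cdot\|$.*

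## Smoothing technique

We first check that Condition 3 permits the usual smoothing argument for minimization [Duchi, Bartlett, Wainwright, 2012]. Let $\rho=\gamma/4$. Let $\zeta\in\mathbb R^d$ have independent coordinates with density $\rho^{-1}\cos^2(\pi t/(2\rho))$ on $[-\rho,\rho]$.

**Lemma 1.** *Let $\varphi$ be convex and $M$-Lipschitz on $\mathcal X_\gamma$, and put $\widetilde\varphi(x)=\mathbb E\varphi(x+\zeta)$. On $\mathcal X$ the following hold.*

1. $\varphi\leqslant\widetilde\varphi\leqslant\varphi+\varepsilon/4$.
2. *$\nabla\varphi(x+\zeta)$ is an unbiased estimate of $\nabla\widetilde\varphi(x)$ of norm at most $M$.*
3. *$\nabla\widetilde\varphi$ is Lipschitz with constant $4\pi\sqrt d\,M^2/\varepsilon$.*

*Proof.* The first claim follows from Jensen's inequality and $\|\zeta\|\leqslant\rho\sqrt d$. The second follows by differentiating under the expectation.

Let $q$ be the density of $\zeta$. The derivative of $\nabla\widetilde\varphi$ along a unit vector $a$ is $-\mathbb E[\nabla\varphi(x+\zeta)\langle a,\nabla\ln q(\zeta)\rangle]$. The coordinates of $\nabla\ln q(\zeta)$ are independent and centered, with variance $\pi^2/\rho^2$. So this derivative has norm at most $\pi M/\rho$. □

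## A family of hard problems

Each player in our game names a number, and the larger number wins. Naming $j$ is cheap only if the player's vector is large on the first $j$ coordinates of a hidden list. A player gains from going far along the list only to the extent that the opponent does. Both therefore put little weight on the unexplored part. A small dyadic bonus will confine this weight to a few numbers.

### Parameters and construction

Assume that

$$C\kappa\ln^2d\leqslant d\leqslant\kappa^{5/2},\tag{2}$$

where $C$ is a sufficiently large absolute constant. This also forces $\kappa$ to be large. Let $n=2^b$ be the largest power of two not exceeding $d$, and set

$$k=\Big\lfloor\frac{\kappa}{5400}\Big\rfloor,\qquad D=\Big\lfloor\sqrt{\frac n{2304k}}\Big\rfloor,\qquad N=6kD,\qquad\theta=\frac1D.$$

Since $D=\Theta(\sqrt{d/\kappa})=O(\kappa^{3/4})$, we have

$$48b\leqslant D\leqslant k/128,\qquad 384ND\leqslant n\leqslant768ND,\qquad nD\leqslant N^2,\qquad N\geqslant\kappa.\tag{3}$$

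An *instance* assigns to each *position* $i\in[N]$ an address $\tau_i\in[n]$ and an offset $\omega_i\in\{\theta l/n^3: l\in[n^3]\}$. The addresses are distinct.

Let $\Delta$ be the set of probability vectors on $\{0,\dots,N\}$. For $u,v\in\Delta$ write $U_i=\sum_{j\geqslant i}u_j$ and $V_i=\sum_{j\geqslant i}v_j$. Let $\operatorname{ord}(j)$ be the exponent of the largest power of two dividing $j$, with $\operatorname{ord}(0)=0$. Then $0\leqslant\operatorname{ord}(j)\leqslant b-1$ for $0\leqslant j\leqslant N$. For $I\subseteq[N]$ and $x\in\mathbb R^n$ define

$$\begin{aligned}\Phi_I(x,u)={}&\theta\sum_{i\in I}\big(U_i-\omega_i-x_{\tau_i}^+\big)^++\theta\|x^-\|_1+3\Big(\frac{\|x^+\|_1}{N}-2-u_0\Big)^+\\&+\frac\theta2\|u\|^2-6\theta\sum_{j=0}^N\operatorname{ord}(j)\,u_j .\end{aligned}$$

With $G_{jl}=\operatorname{sign}(l-j)$, put

$$\mathcal L_I(z,u,v)=u^\top Gv+\Phi_I(x,u)-\Phi_I(y,v),\qquad h_I(z)=\min_{u\in\Delta}\max_{v\in\Delta}\mathcal L_I(z,u,v).\tag{4}$$

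We omit the subscript when $I=[N]$. The inner game is strongly convex-strongly concave, so it has a unique saddle point. Below, $(u,v)$ denotes the saddle point of $\mathcal L(z,\cdot,\cdot)$.

A position $i$ is *violated*, *tight* or *slack* for the first player if $U_i-\omega_i-x^+_{\tau_i}$ is positive, zero or negative, respectively. By the subdifferential sum rule, $u$ is a best response to $v$ if and only if there are multipliers $p_0\in[0,3]$ and $p_1,\dots,p_N\in[0,\theta]$ such that:

- $p_i=\theta$ at violated positions and $p_i=0$ at slack positions;
- $p_0=3$ if $\|x^+\|_1/N-2-u_0$ is positive, and $p_0=0$ if it is negative;
- $u$ is supported on the minimizers over $j$ of

$$w_j=(Gv)_j+\sum_{i=1}^jp_i-p_0\,\mathbb 1[j=0]+\theta u_j-6\theta\operatorname{ord}(j).\tag{5}$$

The same definitions and criterion apply to the second player. For $\mathcal L_I$, the multipliers of positions outside $I$ are omitted.

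**Lemma 2.** *Let $J$ be the largest element of the support of $u$.*

1. *The function $h$ is convex-concave on $\mathbb R^n\times\mathbb R^n$, and $h(x,y)=-h(y,x)$.*
2. *We have $p_i=0$ for $i>J$ and $\sum_{i\geqslant1}p_i<3$. If $\|x^+\|_1>3N$, then $J=0$.*
3. *For every $y$, the function $h(\cdot,y)$ is $5/\sqrt D$-Lipschitz on $\mathbb R^n_+$ and $5\sqrt{d/D}$-Lipschitz on $\mathbb R^n$.*

*Proof.* The addresses are distinct, so each term $\theta x^-_{\tau_i}$ can be grouped with the term of position $i$. The identity

$$(a-t^+)^++t^-=\max\{0,-t,a-t\}\tag{6}$$

then shows that $\Phi$ is jointly convex in $(x,u)$. Maximization over $v$ and partial minimization over $u$ preserve convexity, so $h$ is convex in $x$. The minimax theorem and $G^\top=-G$ give antisymmetry, and hence concavity in $y$.

For the second claim, a position $i>J$ is slack because $U_i=0<\omega_i$. If $J=0$, this already gives the bound on the sum. If $J>0$, the inequality $w_J\leqslant w_0$ gives

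$$p_0+\sum_{i\geqslant1}p_i\leqslant2+\theta+6\theta(b-1)<3.$$

When $\|x^+\|_1>3N$ we have $p_0=3$, so $J$ must be zero.

For the third claim, let $x,x'\geqslant0$ and $g=(p_0/N)\mathbf 1-\sum_{i\geqslant1}p_ie_{\tau_i}$. Linearizing the terms of $\Phi$ with these multipliers gives, for every $u'\in\Delta$,

$$\mathcal L((x',y),u',v)\geqslant h(x,y)+\langle g,x'-x\rangle+\langle w,u'-u\rangle.$$

The last term is nonnegative. Hence $h(x',y)\geqslant h(x,y)-\|g\|\|x'-x\|$, where

$$\|g\|\leqslant3\sqrt n/N+\sqrt{3\theta}\leqslant5/\sqrt D.$$

Exchanging $x$ and $x'$ proves the bound on $\mathbb R_+^n$. By (6), every $\Phi(\cdot,u')$ is Lipschitz on $\mathbb R^n$ with constant $(\theta+3/N)\sqrt n\leqslant5\sqrt{d/D}$. The same is therefore true of $h(\cdot,y)$. □

### The front of a point

Let $H(x)=\{l\in[n]:x_l>\theta\}$ if $\|x^+\|_1\leqslant3N$, and let $H(x)=\varnothing$ otherwise. Put $H(z)=H(x)\cup H(y)$. This set does not depend on the instance, and

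$$|H(z)|\leqslant6N/\theta\leqslant n/64.\tag{7}$$

The *front* $T(z)$ is the $3D$-th smallest position $i$ with $\tau_i\notin H(z)$. If there are fewer than $3D$ such positions, set $T(z)=N$. Finally, let $x^\star=\sum_{i=1}^Ne_{\tau_i}+(N/n)\mathbf 1$.

**Lemma 3.** *Suppose that $T=T(z)<N$. Then*

1. *$U_T\leqslant2\theta$ and $V_T\leqslant2\theta$;*
2. $h(x,x^\star)-h(x^\star,y)\geqslant1$.

*Proof.* If $\|x^+\|_1>3N$, then $U_T=0$ by Lemma 2. Otherwise at least $3D$ positions $i\leqslant T$ have $x_{\tau_i}\leqslant\theta$. Fewer than $3D$ positions are violated, since $\sum_{i\geqslant1}p_i<3$. So one of these positions satisfies

$$U_T\leqslant U_i\leqslant\omega_i+x^+_{\tau_i}\leqslant2\theta.$$

The argument for $V_T$ is the same.

With $T$ fixed, the bound on $U_T$ used only $x$. It therefore also holds for the optimal strategy $u'$ at the point $(x,x^\star)$, and gives $u'_N\leqslant2\theta$. We have $\Phi(x,u')\geqslant-6\theta b$. Also $\Phi(x^\star,e_N)\leqslant\theta/2$, because $x^\star_{\tau_i}\geqslant1$ and $\|x^\star\|_1=2N$. Thus

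$$h(x,x^\star)\geqslant\mathcal L((x,x^\star),u',e_N)\geqslant1-2\theta-6\theta b-\theta/2\geqslant1/2.$$

By antisymmetry, the same argument gives $h(x^\star,y)\leqslant-1/2$. □

### What one oracle call reveals

**Lemma 4.** *For every $z\in\mathbb R^{2n}$ the following hold.*

1. *There is a set $S(z)$ of at most $14b$ positions such that $[T(z)]\cup S(z)$ contains every position violated for either player. Moreover, $(u,v)$ is the saddle point of $\mathcal L_I(z,\cdot,\cdot)$ for every $I\supseteq[T(z)]\cup S(z)$.*
2. *If every position outside $I$ is slack for both players, then $h_I=h$ near $z$.*

*Proof.* Write $T=T(z)$. If $T=N$, take $S(z)=\varnothing$. Otherwise it suffices to find valid multipliers for each player with at most $7b$ nonzero entries beyond $T$. We then let $S(z)$ collect these entries. Violated positions have nonzero multipliers, and the same multipliers certify optimality in $\mathcal L_I$.

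Consider the first player. If $J\leqslant T$, Lemma 2 leaves nothing to prove. Let $T\leqslant j'<j$ and $u_j>0$. By Lemma 3,

$$(Gv)_{j'}-(Gv)_j\leqslant2V_T\leqslant4\theta.$$

Hence $w_j\leqslant w_{j'}$ implies

$$0\leqslant\sum_{j'<i\leqslant j}p_i\leqslant5\theta+6\theta\big(\operatorname{ord}(j)-\operatorname{ord}(j')\big).\tag{8}$$

Taking $j'=T$ and $j=J$ gives

$$\sum_{i>T}p_i\leqslant6\theta b.\tag{9}$$

Orders are integers, so (8) also gives $\operatorname{ord}(j')\leqslant\operatorname{ord}(j)$ for every $j'\in[T,j)$. Between two positive integers of equal order lies an integer of larger order. The support points of $u$ beyond $T$ therefore have distinct orders. List them as $j_1<\dots<j_s$, where $s\leqslant b$, and put $j_0=T$.

In each interval $(j_{l-1},j_l]$, redistribute the total multiplier of the tight positions by filling these positions up to $\theta$ from left to right. This can only increase $w_j$ for $j_{l-1}<j<j_l$, where $u_j=0$, and it changes no other $w_j$. The multipliers remain valid, and (9) still holds.

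Each interval now has at most one multiplier strictly between $0$ and $\theta$. By (9), at most $6b$ multipliers beyond $T$ equal $\theta$. This gives at most $7b$ nonzero entries. The second player is treated in the same way.

For the second claim, uniqueness of the saddle point and compactness of $\Delta^2$ imply that the saddle point depends continuously on $z$. For $z'$ near $z$, the omitted positions thus remain slack at the saddle point $(u',v')$ of $\mathcal L(z',\cdot,\cdot)$. The two games coincide near $(u',v')$. So this pair is a local, and hence global, saddle point of $\mathcal L_I(z',\cdot,\cdot)$, with the same value. □

## Bounds for centralized and decentralized methods

### Centralized case

Here a single coordinator queries $f$ directly and sees all answers.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Assume* (2), *and fix any local oracle. Consider a randomized method that uses at most $c\kappa$ rounds and, in total, at most*

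$$W_0=\frac{c\sqrt{\kappa d}}{\ln^2d}$$

*oracle calls. Then*

- *there is a function satisfying Conditions* 1 *and* 3 *on which the method succeeds with probability at most $2^{-\kappa}$;*
- *if $R=\sqrt{\varepsilon/\mu}$, so that $\kappa=M^2/(\mu\varepsilon)$, this function can also be chosen to satisfy Condition* 2.

*Proof.*

**Convex and concave.** For $x\in\mathbb R^d$ let $\Lambda x=(\sqrt N/R)(x_1,\dots,x_n)+(N/n)\mathbf 1$, and define

$$f(x,y)=3\varepsilon\,h(\Lambda x,\Lambda y).\tag{10}$$

By (3), $n\leqslant6kN\leqslant\kappa N$. Together with $n\leqslant d$, this gives

$$\gamma\sqrt N/R=\sqrt{N/(\kappa d)}\leqslant N/n.$$

Thus $\Lambda$ maps $\mathcal X_\gamma$ into $\mathbb R^n_+$. By Lemma 2, $f$ is convex-concave, and its Lipschitz constant in each block on $\mathcal X_\gamma^2$ is at most $15\varepsilon\sqrt{6k}/R\leqslant M/2$.

From now on, identify query points and the output with their images under $\Lambda$. The vector $x^\star$ is the image of $(R/\sqrt N)\sum_ie_{\tau_i}\in\mathcal X$. By Lemma 3, an output with front less than $N$ has gap at least $3\varepsilon$.

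Fix the random seed. Call an instance *reached* if the output has front $N$. We show that few instances are reached by giving each of them a short binary description.

Count the output as a final round with one point and no answer. For small $c$, there are at most $k$ rounds, and $W_0\leqslant2kD/(29b^2)<n$. In Algorithm 1, $I$ is the set of positions whose address and offset have already been described.

**Algorithm 1.** Encoding a reached instance

Start with $t=0$ and $I=\varnothing$. Perform the following steps for each round, omitting steps 3 and 4 in the final round.

1. Choose a point $z$ of the round with the largest front, and let $t'=\max\{t,T(z)\}$. Write the index of this point and $t'$, using $2b$ bits.
2. For each $t<i\leqslant t'$, write one bit stating whether $\tau_i\in H(z)$. Write $\tau_i$, using $b-6$ bits if it is in $H(z)$ and $b$ bits otherwise. If $i\notin I$, write $\omega_i$ using $3b$ bits and add $i$ to $I$. Afterwards set $t=t'$.
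3. For each point $z'$ of the round, write the pairs $(i,\tau_i)$ with $i\in S(z')$, padded with dummy entries to $14b$ pairs of $2b$ bits. For each such $i\notin I$, write $\omega_i$ and add $i$ to $I$.
4. For each point $z'$ of the round, go through the positions $i\notin I$ that are tight at $z'$ for some player. For each, write the bit 1, the pair $(i,\tau_i)$ and a bit naming that player, and add $i$ to $I$. End this list with the bit 0.

A decoder that knows the method and its seed can replay the run. Suppose it has reconstructed all earlier answers. It then knows the points of the current round and the set $H(z)$, so it can read steps 1–3. The short addresses in step 2 suffice by (7).

At this stage $I\supseteq[T(z')]\cup S(z')$ for every point $z'=(x',y')$ of the round. By the first part of Lemma 4, the decoder can compute $(u,v)$ at $z'$ from $\mathcal L_I$. In step 4 it recovers each missing offset from tightness:

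$$\omega_i=U_i-(x'_{\tau_i})^+\qquad\text{or}\qquad\omega_i=V_i-(y'_{\tau_i})^+.$$

All positions outside $I$ are now slack at $z'$ for both players. By the second part of Lemma 4, the decoder knows the function near each query point, and hence knows the oracle's answers.

At the end $t=N$, so the decoder has recovered the whole instance. It also knows where the description ends. The descriptions therefore remain distinct when padded to a common length.

It remains to count bits.

- In each round, at most $3D$ positions in step 2 have $\tau_i\notin H(z)$. There are at most $3kD=N/2$ such positions overall. The flags and addresses in step 2 thus take at most $N+bN-3N$ bits.
- Each position enters $I$ once. At that moment we write either its offset, using $3b$ bits, or its entry in step 4, using $2b+2\leqslant3b$ bits. This costs at most $3bN$ bits.
- Step 1, the pairs in step 3 and the final bits in step 4 take at most $2bk+29b^2W_0\leqslant3kD=N/2$ bits.

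So at most $2^{4bN-3N/2}$ instances are reached. Since $N\leqslant n/4$, the total number of instances is at least

$$(n-N)^Nn^{3N}\geqslant2^{4bN-N/2}.$$

The reached fraction is therefore at most $2^{-N}\leqslant2^{-\kappa}$ for every seed. Averaging over the seed gives an instance on which the method succeeds with probability at most $2^{-\kappa}$.

**Strongly convex and strongly concave.** Add $\frac\mu2\|x\|^2-\frac\mu2\|y\|^2$ to (10). On $\mathcal X_\gamma^2$, the Lipschitz constant in each block grows by at most $2\mu R=2M/\sqrt\kappa\leqslant M/2$. The gap decreases by at most $\mu R^2=\varepsilon$, so a successful output must still have front $N$. The decoder knows the added term, and the counting argument is unchanged. □

### Decentralized case

Suppose that each node makes one oracle call per unit of time and that communication over a connected network is free. Charging for communication can only strengthen the lower bound below.

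**Theorem 2.** *Assume* (2), *Conditions* 1 *and* 3, *and an oracle that returns exact subgradients. For success probability $1/2$,*

- *the optimal worst-case time for problem* (1) *is $\Theta(\kappa)$ whenever $m\leqslant\sqrt{d/\kappa}/\ln^2d$;*
- *if the functions $f_i$ do not depend on $y$, time $O(\kappa/m+d^{1/4}\sqrt\kappa)$ suffices for every $m$.*

*Proof.* Give every node the same function $f$. A coordinator can simulate $c\kappa$ time units in at most $c\kappa$ rounds with at most $c\kappa m\leqslant W_0$ calls. Theorem 1 gives the lower bound.

For the upper bound, the nodes obtain subgradients of $f$ in one time unit by averaging. After $K$ steps, projected subgradient descent-ascent with averaged iterates has gap $O(MR/\sqrt K)$ [Nemirovski et al., 2009].

For minimization we use the following result of [Lan, 2012]. Let a convex function have an $L$-Lipschitz gradient on a compact convex set of diameter $O(R)$. Given unbiased gradient estimates of variance at most $\sigma^2$ at feasible points, $K$ accelerated steps have expected error $O(LR^2/K^2+\sigma R/\sqrt K)$.

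Apply this result to the smoothed average. Each node draws its own $\zeta$ in Lemma 1, so $\sigma^2\leqslant M^2/m$ and $L=4\pi\sqrt dM^2/\varepsilon$. After $O(\kappa/m+d^{1/4}\sqrt\kappa)$ steps, the expected error for $f$ is at most $\varepsilon/2$. Markov's inequality completes the proof. □

### The zero-order smoothing scheme

The scheme of [Gasnikov et al., 2022; Chen, Lobanov, Rogozin, 2023] replaces $f$ by $\widetilde f(z)=\mathbb Ef(z+r\xi)$, where $\xi$ is uniform in the unit ball of $\mathbb R^{2d}$. It passes the two-point estimator of [Shamir, 2017] to a solver for smooth stochastic SPPs. Up to constant factors, the solver relies on the following properties on $\mathcal X^2$:

$$|\widetilde f-f|\leqslant2Mr,\qquad\operatorname{Lip}(\nabla\widetilde f)\leqslant\frac{\sqrt{2d}\,M}{r},\qquad\mathbb Eg(z)=\nabla\widetilde f(z),\qquad\mathbb E\|g(z)\|^2\leqslant dM^2.\tag{11}$$

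The standard budget is $O(d\kappa)$ samples of $g$. The next theorem shows that, once $d\gg\kappa\ln^4d$, no solver relying only on (11) can keep this budget and use $o(\kappa)$ rounds.

**Theorem 3.** *Assume* (2) *and $0<r\leqslant\varepsilon/M$. Suppose a solver draws at most $dW_0/4$ samples of $g$ at points of $\mathcal X^2$, in at most $c\kappa$ rounds. Then there are $f$ and $g$ satisfying Conditions* 1, 3 *and* (11) *on which it succeeds with probability less than $1/2$.*

*Proof.* Take $f$ from (10). Let $g(z)=d\,\nabla f(z+r\xi)$ with probability $1/d$, and $g(z)=0$ otherwise. This estimate is unbiased.

By Lemma 2, $f$ is jointly $M/\sqrt2$-Lipschitz on the convex set $Q=\{\Lambda x>0,\ \Lambda y>0\}$ and $\sqrt{d/2}\,M$-Lipschitz everywhere. For $\xi$ uniform in the unit ball or on the unit sphere of $\mathbb R^{2d}$, the spherical cap bound gives $\mathbb P(\xi_l\leqslant-t)\leqslant e^{-dt^2}$. For $t=R\sqrt N/(nr)$, (2) and (3) give

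$$dt^2\geqslant\kappa N/n\geqslant\kappa/(768D)\geqslant3\ln d.$$

Thus $\mathbb P(z+r\xi\notin Q)\leqslant2d^{-2}$ for $z\in\mathcal X^2$. It follows that $|\widetilde f-f|\leqslant2Mr$ and $\mathbb E\|\nabla f(z+r\xi)\|^2\leqslant M^2$. The latter gives the second-moment bound in (11).

With $\xi$ on the sphere, $\nabla^2\widetilde f(z)=(2d/r)\,\mathbb E[\nabla f(z+r\xi)\xi^\top]$ for almost every $z$. Since $\mathbb E\langle a,\xi\rangle^2=1/(2d)$ for unit $a$, the Cauchy–Schwarz inequality gives the Lipschitz bound in (11).

Simulating $g$ takes at most $W_0/4$ local oracle calls in expectation. Abort the simulation if it would need more than $W_0$ calls, which happens with probability at most $1/4$. By the proof of Theorem 1, on some instance the solver succeeds with probability at most $1/4+2^{-\kappa}<1/2$. □

## Discussion and future work

Lipschitz minimization and Lipschitz min-max optimization have the same sequential rate, but they respond differently to additional processors. In the range of Theorem 2, subgradient descent-ascent is optimal up to a constant for min-max, including dimensions where smoothing gives a polynomial speedup for minimization.

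Three questions remain open here. First, we do not know whether the threshold of about $\sqrt{d/\kappa}$ nodes is sharp.

Second, our functions have a larger Lipschitz constant away from the nonnegative orthant. The extension

$$\min_{x'\in\mathcal X_\gamma}\max_{y'\in\mathcal X_\gamma}\big\{f(x',y')+M\|x-x'\|-M\|y-y'\|\big\}$$

is convex-concave, is globally $M$-Lipschitz in each block, and equals $f$ on $\mathcal X_\gamma^2$. So the convex-concave bound also holds for globally Lipschitz functions when queries stay in the interior of $\mathcal X_\gamma^2$. We have not proved it for globally $M$-Lipschitz functions with unrestricted queries.

Third, Theorem 3 concerns solvers that use the two-point estimator only through (11). It does not exclude a zero-order method that makes better use of its $O(d\kappa)$ function values.
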